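\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dmcwl}{\delta\text{-}\mathsf{MC}\text{-}\mathsf{WL}}
\newcommand{\dmcwlp}{\delta\text{-}\mathsf{MC}\text{-}\mathsf{WL}^{+}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}

\title{Sparse Weisfeiler--Leman and the Max-Cut SDP:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
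\maketitle

\begin{abstract}
A graph neural network can represent the solution of a semidefinite program (SDP) only if it separates the entries on which that solution differs. Chen, Qian, Morris, Lodi, and Li state that their sparse color refinement $\dmcwl$ does so for the minimum-norm primal solution and the dual solution of the Max-Cut SDP. We show that this statement is false as printed: on a weighted graph with $24$ vertices, no optimal primal solution is constant on the color classes. Adding one term to the update, at no asymptotic cost, restores both conclusions on every instance. Our proof takes less than a page and replaces the simulation of a primal-dual solver by one application of Lagrange multipliers. With a further elementary argument, it also gives both conclusions for the unmodified algorithm, unless some connected component is regular and has exactly two vertex colors.
\end{abstract}

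\section{Introduction}

The \emph{semidefinite programming} (SDP) relaxation of Max-Cut~\cite{GW} provides strong bounds, but an exact solver has to evaluate it at a large number of search-tree nodes. Chen et al.~\cite{Chen} therefore predict its solution with a \emph{graph neural network} (GNN). Their theoretical support is a color refinement on vertex pairs, $\dmcwl$, whose rounds cost $\mathcal{O}(n^2+ne)$ on a graph with $n$ vertices and $e$ edges. Their main theorem~\cite[Theorem~2.1]{Chen} asserts that entries with the same stable color have the same value, both in the optimal primal solution of minimum Frobenius norm and in the optimal dual solution.

Their argument follows the iterates of the \emph{primal-dual hybrid gradient} (PDHG) method on a regularized SDP and then invokes its convergence. Along the way, a spectral lemma~\cite[Lemma~B.2]{Chen} is applied to each matrix that PDHG projects onto the positive semidefinite cone. That lemma, however, concerns the coloring computed from the matrix being decomposed, whereas the available coloring is computed from the objective matrix. As we show, this gap cannot be closed in general.

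\paragraph{Contributions}
Our aim is a simple proof of a correct statement. What is missing is that the color of a pair should reveal the colors of its two vertices, which we call the \emph{endpoint property}. We obtain three results.
\begin{enumerate}
\item The endpoint property implies both the primal and the dual conclusion (Theorem~\ref{thm:main}). One extra argument in the hash enforces it on every instance, with the same $\mathcal{O}(n^2+ne)$ cost. The proof involves no solver and no convergence theory for one.
\item Without a modification, the primal conclusion is false, whichever optimal solution is selected (Proposition~\ref{prop:counter}).
\item For the unmodified $\dmcwl$, both conclusions hold unless the graph has a regular component with exactly two vertex colors (Theorem~\ref{thm:original}).
\end{enumerate}

\emph{Thus, sparse refinement does determine the solution of the Max-Cut SDP, once each pair knows the colors of its endpoints.}

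\subsection{Related work}

\paragraph{GNNs for SDPs}
The PDHG technique comes from Qian and Morris~\cite{QM}, who treat general linear SDPs with a refinement of cubic cost per round. The adaptation in~\cite{Chen} is the only argument for $\dmcwl$ that we know of. We keep two of its ideas, Frobenius regularization and induction over matrix powers. Our Lemma~\ref{lem:poly} is the induction of~\cite[Lemma~B.2]{Chen} with a diagonal shift added.

\paragraph{Local higher-order refinement}
Sparse refinements of vertex tuples were studied by Morris et al.~\cite{MRM}. For ordered pairs in connected graphs, Zhang et al.~\cite[Section~4]{Zhang} show that local aggregation recovers distances and can express the single-point aggregations, which read the diagonal colors. The term we add is a symmetric form of these aggregations. Our counterexample shows that it is no longer redundant when the two local multisets are combined without order.

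\paragraph{Reduction and regularization of convex programs}
Grohe et al.~\cite{GKMS} reduce linear programs by aggregating over color classes. For SDPs, Permenter and Parrilo~\cite{PP} restrict to subspaces that are closed under squaring; we need only the powers of diagonal shifts of the objective. Approaching the least-norm optimum by projecting large multiples of the objective follows Mangasarian~\cite{Man}. The formula for such a projection as the positive part of a shifted matrix is standard in semidefinite least squares~\cite{Malick,BX}. Reading the Max-Cut dual off a primal solution is also well known; see, e.g.,~\cite{DU}.

\subsection{Background}
\label{sec:background}

\paragraph{The Max-Cut SDP}
Let $G$ be a graph on $[n]$ with nonzero real edge weights, weighted adjacency matrix $C$, and Laplacian $L=\Diag(C\mathbf{e})-C$, where $\mathbf{e}$ is the all-ones vector.\footnote{One may also take $C=-L$ as the objective matrix. The proofs stay the same, except that each multiset counted in Appendix~\ref{app:counter} gains the element $(\varphi,-56)$.} The relaxation and its dual are
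\[
\max\{\ip{L}{X} \mid X\succeq 0,\ \diag(X)=\mathbf{e}\},
\qquad
\min\{\ip{\mathbf{e}}{y} \mid \Diag(y)-L\succeq 0\}.
\]
The primal is equivalent to minimizing $\ip{C}{X}$. Its optimal set is nonempty, compact, and convex. As in~\cite[Section~2.2]{Chen}, $X^*$ denotes the unique element of that set with the smallest Frobenius norm $\norm{\cdot}$. Both programs are strictly feasible, so a dual optimum $y^*$ exists and satisfies $(\Diag(y^*)-L)X^*=0$. The diagonal of this equation determines it:
\begin{equation}
\label{eq:dual}
y^*_k=(LX^*)_{kk}=\sum_{u}(1-X^*_{ku})\,C_{uk}.
\end{equation}

\paragraph{Sparse color refinement}
For a coloring $v$ of $[n]^2$, define the multiset
\[
R_{ij}\coloneqq\ms{(v_{iu},C_{uj}) \mid u\in[n],\ C_{uj}\neq 0}.
\]
The algorithm of~\cite{Chen} starts from $v^0_{ij}\coloneqq\hash(C_{ij},\mathbb{I}_{i=j})$ and iterates
\begin{equation}
\label{eq:old}
\dmcwl\colon\quad v^{t}_{ij}\coloneqq\hash\bigl(v^{t-1}_{ij},\ R^{t-1}_{ij}\oplus R^{t-1}_{ji}\bigr).
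\end{equation}
Here, $\hash$ is injective, and $\oplus$ is injective and order-invariant, i.e., it encodes an unordered pair. In particular, $v^t_{ij}=v^t_{ji}$. From now on, $v$ denotes the stable coloring, so that $v_{ij}$ determines all arguments of the hash. We call $v_{ii}$ the \emph{color of the vertex} $i$. The assertion of~\cite[Theorem~2.1]{Chen} is that, for all indices,
\begin{equation}
\label{eq:claim}
v_{ij}=v_{pq}\implies X^*_{ij}=X^*_{pq},
\qquad
v_{kk}=v_{ll}\implies y^*_k=y^*_l.
\end{equation}

\paragraph{Convex analysis}
We use two further textbook facts. The first is the Lagrange multiplier theorem~\cite[Theorem~28.2]{Rock}. Let $f$ be a real-valued convex function on symmetric matrices, and let $\mathcal{A}$ be linear. If $\bar X$ minimizes $f$ over $\{X\succeq 0\mid\mathcal{A}(X)=b\}$ and this set contains a positive definite matrix, then, for some $\lambda$, the matrix $\bar X$ minimizes $f(X)-\ip{\lambda}{\mathcal{A}(X)}$ over all $X\succeq 0$. The second is that the positive semidefinite matrix nearest to a symmetric $Z$ is $Z_+$, obtained by setting the negative eigenvalues to zero. By interpolation on the eigenvalues, $Z_+$ is a polynomial in $Z$.

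\section{A sparse refinement that determines optimal solutions}

We first give the corrected theorem and then examine how much of it holds for the original update. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Endpoint-aware refinement}

A stable coloring has the \emph{endpoint property} if, whenever $i$ and $j$ lie in the same component of $G$,
\[
v_{ij}=v_{pq}\implies\ms{v_{ii},v_{jj}}=\ms{v_{pp},v_{qq}}.
\]
This holds by construction for the update
\begin{equation}
\label{eq:new}
\dmcwlp\colon\quad v^{t}_{ij}\coloneqq\hash\bigl(v^{t-1}_{ij},\ R^{t-1}_{ij}\oplus R^{t-1}_{ji},\ v^{t-1}_{ii}\oplus v^{t-1}_{jj}\bigr).
\end{equation}
The new argument keeps the coloring symmetric and adds only $\mathcal{O}(n^2)$ operations per round.

\begin{theorem}
\label{thm:main}
Both implications in~\eqref{eq:claim} hold for $\dmcwlp$ on every Max-Cut instance. They hold for $\dmcwl$ whenever its stable coloring has the endpoint property.
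\end{theorem}

The idea is to impose $X_{ii}=1$ only \emph{on average} over each vertex color class. There is then one multiplier per class, and the regularized optimum is a polynomial in a matrix whose powers respect the coloring. Its diagonal is therefore constant on each class, so the original constraints hold after all.

Two other readings of $\oplus$ are covered as well. First, the proof uses only the multiset union of the two neighborhoods. Hence, \eqref{eq:new} remains sufficient if they are merged, as in the neural layers of~\cite{Chen}. Second, suppose that symmetry is given up, and $R_{ij}$ and $\ms{(v_{uj},C_{iu})\mid C_{iu}\neq0}$ are hashed as an ordered pair. Then no extra term is needed (cf.~\cite{Zhang}). Indeed, $v_{ij}=v_{pq}$ now implies $R_{ij}=R_{pq}$, so moving $j$ along a path to $i$ yields $v_{ii}=v_{pq'}$ for some $q'$. The diagonal indicator forces $q'=p$, and likewise $v_{jj}=v_{qq}$.

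\subsection{The unmodified refinement}

With the order-invariant update~\eqref{eq:old}, the theorem does not hold on all instances.

\begin{proposition}
\label{prop:counter}
Let $A$ consist of four disjoint triangles and $B$ of three disjoint $4$-cycles, with all edges of weight $10$. Join every vertex of $A$ to every vertex of $B$ by an edge of weight $3$. Then no optimal primal solution is constant on the stable color classes of $\dmcwl$.
\end{proposition}

Such failures require special structure. Call a component of $G$ \emph{regular} if its rows in $C$ are permutations of each other. Call it \emph{exceptional} if it is regular and its vertices have exactly two stable colors under $\dmcwl$.

\begin{theorem}
\label{thm:original}
If $G$ has no exceptional component, then the stable coloring of $\dmcwl$ has the endpoint property, and hence both implications in~\eqref{eq:claim} hold.
\end{theorem}

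In particular, the original statement is true for every connected graph that is not regular.

\section{Conclusion}

We derived the expressivity of sparse refinement for the Max-Cut SDP from one identity for matrix powers and one least-squares problem. The argument isolates a hypothesis that is absent from the original theorem, cannot be dropped, and is cheap to enforce. The correctness of the branch-and-bound solver in~\cite{Chen} is unaffected, because its bounds are made dual feasible independently of that theorem.

\paragraph{Limitations and possible future directions}
Our counterexample refutes only the primal implication. We do not know whether the dual implication holds for the unmodified $\dmcwl$ on all graphs with exceptional components. Moreover, Theorem~\ref{thm:original} uses the injectivity of $\oplus$ required by the definition in~\cite{Chen}. We make no such claim for an update that merges the two multisets and also omits the endpoint term.

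\appendix

\section{Omitted proofs}
\label{app:proofs}

Appendix~\ref{app:main} is the entire proof of the corrected theorem. The other two subsections concern only the unmodified algorithm.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
Let $v$ be the stable coloring of $\dmcwlp$, or a stable coloring of $\dmcwl$ with the endpoint property. Then $v_{ij}=v_{pq}$ implies $X^*_{ij}=X^*_{pq}$, and $v_{kk}=v_{ll}$ implies $y^*_k=y^*_l$.
\end{theorem}

Let $\W$ be the linear space of symmetric matrices that are constant on each color class of $v$.

\begin{lemma}
\label{lem:poly}
If $y\in\mathbb{R}^n$ is constant on each vertex color class, then every polynomial in $Z\coloneqq\Diag(y)-C$ lies in $\W$.
\end{lemma}

\begin{proof}
The diagonal indicator gives $Z^0=I\in\W$. Suppose that $M\coloneqq Z^m\in\W$. From $2Z^{m+1}=MZ+ZM$, we get
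\[
2(Z^{m+1})_{ij}=(y_i+y_j)M_{ij}-\Bigl(\sum_u M_{iu}C_{uj}+\sum_u C_{iu}M_{uj}\Bigr).
\]
The bracket is a function of the multiset union of $R_{ij}$ and $R_{ji}$, and hence of $v_{ij}$. The first term vanishes on a color class where $M$ is zero. On any other class, $i$ and $j$ lie in the same component, since $M$ is block diagonal over the components. There, $y_i+y_j$ is constant by the endpoint property. Thus, $Z^{m+1}\in\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\tau>0$, let $X_\tau$ be the point nearest to $-\tau C$ in the closed convex set
\[
\Bigl\{X\succeq0 \Bigm| \sum_{i\in K}X_{ii}=|K|\ \text{ for every vertex color class }K\Bigr\},
\]
which contains $I$ and $X^*$. The Lagrange multiplier theorem gives one multiplier per class. That is, for some $y$ constant on each class, $X_\tau$ minimizes
\[
\norm{X+\tau C}^2-2\tau\ip{\Diag(y)}{X}=\norm{X-\tau Z}^2+\text{const},
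\qquad Z\coloneqq\Diag(y)-C,
\]
over all $X\succeq0$. Hence, $X_\tau=\tau Z_+$, which lies in $\W$ by Lemma~\ref{lem:poly}. On each class, the diagonal of $X_\tau$ is therefore constant with mean $1$, so $X_\tau$ is feasible for the Max-Cut SDP.

The optimality of $X^*$ and the inequality $\norm{X_\tau+\tau C}^2\le\norm{X^*+\tau C}^2$ now give
\[
0\le 2\tau\ip{C}{X_\tau-X^*}\le\norm{X^*}^2-\norm{X_\tau}^2.
\]
So $X_\tau$ is bounded, and any limit point as $\tau\to\infty$ is optimal and has norm at most $\norm{X^*}$. It must be $X^*$. Since $\W$ is closed, $X^*\in\W$.

Finally, \eqref{eq:dual} now expresses $y^*_k$ as a function of $R_{kk}$, and hence of $v_{kk}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
Call a pair \emph{far} if its vertices lie in two different triangles of $A$ or in two different $4$-cycles of $B$. We show that all far pairs have the same color, but that no optimal solution is constant on them.

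\xhdr{Colors}
The weight-preserving automorphisms act transitively on $A\times B$, and the coloring is symmetric. So, in each round, all pairs with one vertex on each side have a common color $\chi$. Initially, all far pairs have a common color too. Suppose that they have the color $\varphi$ in some round. For every far pair $(i,j)$, each of $R_{ij}$ and $R_{ji}$ then consists of two copies of $(\varphi,10)$ and twelve copies of $(\chi,3)$. By induction, the far pairs are never separated.

\xhdr{Optimal solutions}
Write a feasible $X$ as the Gram matrix of unit vectors $x_i$. Let $a_T$ be their mean over a triangle $T$ of $A$, and $b_Q$ their mean over a $4$-cycle $Q$ of $B$. The entries of $X$ on the edges of $T$ sum to $(9\norm{a_T}^2-3)/2$. On $Q$, with vectors $x_1,\dots,x_4$ in cyclic order, they sum to
\[
\ip{x_1+x_3}{x_2+x_4}=8\norm{b_Q}^2-\tfrac12\norm{x_1+x_3}^2-\tfrac12\norm{x_2+x_4}^2\ge8\norm{b_Q}^2-4.
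\]
As there are four triangles and three $4$-cycles,
\begin{align*}
\tfrac12\ip{C}{X}
&\ge\sum_T\bigl(45\norm{a_T}^2-15\bigr)+\sum_Q\bigl(80\norm{b_Q}^2-40\bigr)+36\sum_{T,Q}\ip{a_T}{b_Q}\\
&=-180+\sum_{T,Q}\bigl(20\norm{b_Q+0.9\,a_T}^2-1.2\norm{a_T}^2\bigr)\ \ge\ -194.4,
\end{align*}
where the last step uses $\norm{a_T}\le1$. The bound is attained: for orthonormal $f,f'$, put $f$ on all of $A$, and put $-0.9f\pm\sqrt{0.19}\,f'$ with alternating signs around each $Q$.

Every optimum thus has $\norm{a_T}=1$ and $b_Q=-0.9\,a_T$ for all $T$ and $Q$. So all vectors on $A$ coincide, and $X_{ij}=1$ for the far pairs in $A$. In contrast, for $Q\neq Q'$, the mean of $X$ over the far pairs in $Q\times Q'$ is $\ip{b_Q}{b_{Q'}}=0.81$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:original}}

\begin{proof}
Identify the vertex colors with distinct standard basis vectors, and write $h_i$ for the color of $i$. If $v_{ij}=v_{pq}$, then, after possibly exchanging $p$ and $q$, we have $R_{ij}=R_{pq}$ and $R_{ji}=R_{qp}$. We then call the two pairs \emph{aligned}.

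The color of a pair determines its distance and its number of shortest paths. This follows by induction on the distance: the diagonal is marked, and for $i\neq j$ both quantities are computed from those of the pairs $(i,u)$ recorded in $R_{ij}$. For aligned pairs at finite positive distance, there is hence a bijection $z\mapsto z'$ between the next-to-last vertices of their shortest paths, with $v_{iz}=v_{pz'}$. Likewise, there is a bijection $s\mapsto s'$ between the second vertices, with $v_{sj}=v_{s'q}$.

Let $g_{ij}$ be the mean of $\sum_{x\in P}h_x$ over the shortest $i$--$j$ paths $P$. Removing the last or the first vertex of each path gives
\begin{equation}
\label{eq:paths}
g_{ij}-g_{pq}
=(h_j-h_q)+\mathbb{E}_z\bigl[g_{iz}-g_{pz'}\bigr]
=(h_i-h_p)+\mathbb{E}_s\bigl[g_{sj}-g_{s'q}\bigr].
\end{equation}
Here, each $z$ and $s$ is weighted by the fraction of shortest paths through it. These weights are positive, and the bijections preserve them.

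Say that two equally colored pairs $(i,j)$ and $(p,q)$ at finite distance \emph{conflict} if $h_i+h_j\neq h_p+h_q$. Suppose that the endpoint property fails, and let $d\ge1$ be the smallest distance at which a conflict occurs. We find an exceptional component.

\xhdr{Step 1: Conflicts at distance $d$}
Aligned pairs at distance at most $d$ satisfy
\[
g_{ij}-g_{pq}=h_i-h_p=h_j-h_q.
\]
Indeed, this is trivial at distance $0$. If it holds at a distance below $d$, the common value there is zero, as there is no conflict. So both means in~\eqref{eq:paths} vanish at the next distance.

Consequently, equally colored pairs at distance $d$ that do not conflict have $g_{ij}=g_{pq}$. Those that conflict satisfy, for either order of $p$ and $q$,
\begin{equation}
\label{eq:minimal}
h_i=h_j=a,\qquad h_p=h_q=b,\qquad g_{ij}-g_{pq}=a-b
\end{equation}
for some colors $a\neq b$. In the latter case, the absence of conflicts at distance $d-1$ gives $a+h_z=b+h_{z'}$ and $h_s+a=h_{s'}+b$. Therefore,
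\begin{equation}
\label{eq:second}
h_s=h_z=b\quad\text{and}\quad h_{s'}=h_{z'}=a\qquad\text{for all }s,z.
\end{equation}
In particular, $s\neq j$, so $d\ge2$. We fix such a conflict, aligned, for the rest of the proof.

\xhdr{Step 2: All neighbors of $j$ and $q$ have color $a$ or $b$}
By symmetry, it suffices to treat $j$. Suppose that a neighbor $u$ of $j$ has a third color $c$. Since $R_{ij}=R_{pq}$, there is a $w$ with $v_{iu}=v_{pw}$. These pairs conflict, because $a+c\neq b+h_w$. As $h_i\neq h_u$, \eqref{eq:minimal} rules out distance $d$, so their distance is $d+1$.

Let $(k,l)$ be an ordering of $p,w$ that is aligned with $(i,u)$, and apply~\eqref{eq:paths} to these two pairs. By Step~1, the conflicting terms equal $a-h_k$ in the first mean and $c-h_l$ in the second, and all other terms vanish. Writing $\theta$ and $\eta$ for the total weights of the conflicting terms in the two means, we obtain
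\begin{equation}
\label{eq:weights}
(1-\theta)(a-h_k)=(1-\eta)(c-h_l).
\end{equation}
Let $s$ be the second vertex of a shortest $i$--$u$ path through $j$. By~\eqref{eq:second}, $h_s=b\neq h_u$. So, by~\eqref{eq:minimal}, the pairs $(s,u)$ and $(s',l)$ do not conflict, and $\eta<1$.

The $c$-coordinate on the left of~\eqref{eq:weights} is at most $0$, which forces $h_l=c$. Hence, $(k,l)=(p,w)$ and $h_k=b$, so $\theta=1$. This means that $(i,z)$ conflicts with $(p,z')$ for every $z$. By~\eqref{eq:second}, applied to these conflicts, the second vertex of every shortest $p$--$w$ path has color $a$. But $s'$ is such a vertex, and $h_s+c=h_{s'}+c$ gives $h_{s'}=b$, a contradiction.

\xhdr{Step 3: The component of $j$ is exceptional}
A vertex $x$ of color $a$ has $R_{xx}=R_{jj}$, and one of color $b$ has $R_{xx}=R_{qq}$. Since $d\ge2$, equally colored edges never conflict, so Step~2 extends to all vertices of these two colors. The component of $j$ therefore has no other colors, and it has both by~\eqref{eq:second}. Finally, the second entries of $R_{ij}$ are the nonzero entries of row $j$ of $C$. The equalities $R_{ij}=R_{pq}$ and $R_{xx}\in\{R_{jj},R_{qq}\}$ thus show that the component is regular.

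Hence, without an exceptional component the endpoint property holds, and Theorem~\ref{thm:main} yields~\eqref{eq:claim}.
\end{proof}

\end{document}
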